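\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\dist}{dist}

\title{Pluripolar Boundaries and the Limits of Kernel Decomposition for Learning Green's Functions with Analytic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

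\begin{abstract}
Kernel decomposition learns a Green's function by subtracting a known fundamental solution and fitting only the corrector. This work determines when the subtraction reduces the rank of the surrogate for analytic sources. We treat self-adjoint second-order elliptic operators on bounded Lipschitz domains $\Omega\subset\R^d$, with coefficients and sources holomorphic on a fixed strictly pseudoconvex neighborhood of $\overline\Omega$. At uniform accuracy $e^{-t}$, and up to $o(t^d)$, the solution operator has rank $\kappa(\overline\Omega)t^d$, while the corrector has rank between $\frac12\kappa(\partial\Omega)t^d$ and $\kappa(\partial\Omega)t^d$. Here $\kappa$ is a normalized Monge--Amp\`ere capacity. The decomposition therefore gains an unbounded factor exactly when $\partial\Omega$ is pluripolar in $\C^d$. Piecewise analytic boundaries, corners included, attain the best possible order $t^{d-1}$. For the Poisson equation we construct smooth uniformly convex domains, arbitrarily close to a ball, on which the order remains $t^d$, and Lipschitz domains on which the decomposition asymptotically saves an arbitrarily small fraction of the rank.
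\end{abstract}

\section{Introduction}
\label{SEC:Intro}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$, and consider the Dirichlet problem
\begin{equation}\label{EQ:Diff}
 \cL u:=-\nabla\cdot(\gamma\nabla u)+\sigma u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma,
\end{equation}
where $\gamma>0$ and $\sigma\ge0$ are real-analytic on $\overline\Omega$. Write $T:f\mapsto u$ for the solution operator. A fundamental solution $\Phi^\cL$ splits the Green's function as $\Phi^\cL-H^\cL$, and splits the solution operator accordingly:
\begin{equation}\label{EQ:Split}
 T=T_\Phi-T_H .
\end{equation}
When the volume potential $T_\Phi$ is known, only the corrector $T_H$ has to be learned.

Methods for learning $T$ exploit its structure in two main ways. The first uses the low rank of the Green's function away from the diagonal~\cite{BH,BoT}. The second removes the singular part and fits the remainder~\cite{TGB,LYZ,CDRZ}. Chen, Du, Ren and Zhou~\cite{CDRZ} analyze the second approach in reproducing kernel Hilbert spaces (RKHSs). For Sobolev sources they improve the input rate by two orders. They also obtain an output rate $e^{-c/h}$ in the fill distance $h$, under a hypothesis on the power function that is suited to correctors extending analytically across $\Gamma$. They ask what survives on domains with corners.

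We study how far this exponential regime extends, and how much of it is due to the decomposition. The sources range over the Bergman space of a complex neighborhood $\cD$ of $\overline\Omega$. The Gaussian sources used for training in~\cite{CDRZ} form a bounded subset of this space. We measure the size of a surrogate by
\[
 N(A,t):=\text{the least rank of an operator that approximates $A$ to within $e^{-t}$},
\]
with errors in the uniform norm. Direct learning is already exponentially accurate for such sources, since $N(T,t)$ has order $t^d$. The rate $e^{-c/h}$ on quasi-uniform volume nodes corresponds to the same order. The corrector is determined by data on $\Gamma$, so one expects the order $t^{d-1}$ for it. On smooth domains, the classical spectral asymptotics of such correctors do show this drop in dimension~\cite{Birman,Grubb}. For analytic sources the expectation turns out to be false in general.

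The contribution of this work has three parts. All of them are subject to assumptions (A-i)--(A-iii) of Section~\ref{SEC:Prelim}; in particular, the coefficients are holomorphic near $\overline\cD$.

First, with $\kappa(K)$ the normalized Monge--Amp\`ere capacity of $K$ in $\cD$, Theorem~\ref{THM:Main} gives $N(T,t)\sim\kappa(\overline\Omega)t^d$ and
\begin{equation}\label{EQ:Main}
 \tfrac12\,\kappa(\Gamma)\le\liminf_{t\to\infty}\frac{N(T_H,t)}{t^d}
 \le\limsup_{t\to\infty}\frac{N(T_H,t)}{t^d}\le\kappa(\Gamma).
\end{equation}
Thus $N(T_H,t)/N(T,t)\to0$ if and only if $\Gamma$ is pluripolar in $\C^d$. The bounds do not depend on the coefficients or on the fundamental solution that is subtracted. The lower bound applies to every linear encoder and every decoder.

Second, $N(T_H,t)\ge ct^{d-1}$ on every Lipschitz domain, and this order is attained whenever $\Gamma$ is piecewise analytic (Theorem~\ref{THM:Corners}). Finitely many corners and edges do not change the optimal rate.

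Third, smoothness and convexity do not ensure a gain in order (Theorem~\ref{THM:Examples}). For the Poisson equation, there are $C^\infty$ uniformly convex domains arbitrarily close to a ball with $N(T_H,t)\asymp t^d$. There is a convex domain on which the upper bound in~\eqref{EQ:Main} is positive and attained. There are also Lipschitz domains on which $\liminf N(T_H,t)/N(T,t)$ is as close to $1$ as we wish.

The closest earlier results concern the \emph{restriction} of holomorphic functions to a compact set. Its widths are governed by capacity, by work of Zakharyuta~\cite{Za}, Nivoche~\cite{Ni}, and Bandtlow and Nivoche~\cite{BN}, and we use this theorem as an input. Diederich and Forn\ae ss~\cite{DF} found a smooth curve that is not pluripolar. Coman, Levenberg and Poletsky~\cite{CLP} and Eroshkin~\cite{Er} proved pluripolarity in certain Gevrey classes, the latter through entropy estimates for analytic traces.

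The corrector is not a restriction operator. It sees only the exterior field of the source, and that field can vanish for sources that are large on $\Gamma$. Our lower bound rests on two further steps. A positive-commutator identity, in the tradition of Rellich, recovers the trace of a function from \emph{two} correctors. A determinant argument then shows that this recovery, although only H\"older stable, loses nothing in the leading constant. The two correctors account for the factor $\frac12$. We do not know whether that factor can be removed on every domain.

Section~\ref{SEC:Prelim} fixes the setting and recalls the facts on capacity. Section~\ref{SEC:Abstract} contains the abstract determinant argument. Section~\ref{SEC:Elliptic} applies it to~\eqref{EQ:Split} and treats corners and the computable parametrix. Section~\ref{SEC:Examples} gives the examples, using a Cantor set built in Appendix~\ref{SEC:Cantor}. Section~\ref{SEC:Concl} concludes.

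\section{Preliminaries on ranks and capacity}
\label{SEC:Prelim}

Functions are complex-valued, and $\|v\|_E:=\sup_E|v|$. Constants $c,C>0$ may change from line to line. They never depend on $t$ or on the function being estimated. We make the following assumptions.
\begin{itemize}
\item[\bf(A-i)] $\cD\subset\C^d$ is a bounded strictly pseudoconvex domain with smooth boundary, for example a ball, and $\overline\Omega\subset\cD$. The source space $\cH$ is the RKHS of holomorphic functions in $L^2(\cD)$, with norm $\|\cdot\|$.
\item[\bf(A-ii)] $\gamma$ and $\sigma$ are holomorphic near $\overline\cD$, and $\gamma>0$, $\sigma\ge0$ on $\overline\Omega$.
\item[\bf(A-iii)] $\Phi^\cL$ is a two-sided fundamental solution for some smooth, real, uniformly elliptic extension of $\cL$ from $\Omega$ to $\R^d$. That is, its integral operator $\cG$ satisfies $\cL\cG g=\cG\cL g=g$ for compactly supported distributions $g$.
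\end{itemize}
Any coefficients that are analytic on $\overline\Omega$ are holomorphic near $\overline\cD$ if $\cD$ is thin enough. We set $T_\Phi f:=\cG(1_\Omega f)$ and regard $T$ and $T_H$ as operators from $\cH$ to $C(\overline\Omega)$.

\subsection{The rank of a surrogate}

\begin{definition}
For a bounded operator $A$ from a Hilbert space to a Banach space, $N(A,t)$ is the least rank of a bounded linear operator $\widehat A$ with $\|A-\widehat A\|\le e^{-t}$.
\end{definition}

Equivalently, $N(A,t)$ is the least codimension of a closed subspace on which $\|Av\|\le e^{-t}\|v\|$. A method that takes fewer than $N(A,t)$ bounded linear measurements cannot distinguish some pair $\pm v$ of unit vectors with $\|Av\|>e^{-t}$. Lower bounds on $N$ therefore also apply to adaptive encoders and nonlinear decoders.

Three consequences of the codimension description will be used without comment.
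\begin{itemize}
\item With the maximum norm on pairs, $N((A_1,A_2),t)\le N(A_1,t)+N(A_2,t)$.
\item If $\|A_1v\|\le C\|A_2Jv\|$ for a bounded operator $J$, then $N(A_1,t)\le N(A_2,t+C')$.
\item If $\|Av\|>e^{-t}\|v\|$ for all $v\ne0$ in a subspace $V$, then $N(A,t)\ge\dim V$.
\end{itemize}
We also record an elementary fact about nonnegative numbers, obtained by optimizing in $r$. If $x\le Cz$, and $x\le C(r^{-a}y+rz)$ for all $0<r\le r_0$, then
\begin{equation}\label{EQ:Optimize}
 x\le C'y^{\alpha}z^{1-\alpha},\qquad\alpha=1/(1+a).
\end{equation}

\subsection{Capacity and restriction operators}

We refer to~\cite{BT,Kl} for pluripotential theory. A set is \emph{pluripolar} if it lies in $\{u=-\infty\}$ for some plurisubharmonic function $u\not\equiv-\infty$ on $\C^d$. Hyperplanes are pluripolar. Countable unions and local biholomorphisms preserve the property. Nonempty open subsets of $\R^d$ and products of non-pluripolar sets are not pluripolar. For compact $K\subset\cD$ put
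\[
 \Capa(K,\cD):=\sup\Bigl\{\int_K(dd^cu)^d:\ u\text{ plurisubharmonic in }\cD,\ -1\le u\le0\Bigr\},
\]
where $dd^c=2i\partial\bar\partial$, and
\[
 \kappa(K):=\frac{\Capa(K,\cD)}{(2\pi)^d\,d!}.
\]
The capacity vanishes exactly on pluripolar sets and is unchanged when such a set is added. It is continuous along decreasing sequences of compact sets.

It is also continuous in the domain. Let $\varrho$ be a strictly plurisubharmonic defining function of $\cD$, and put $\cD_c:=\{\varrho<c\}$ for small $|c|$. For $c_1<c_2$,
\begin{equation}\label{EQ:Cap Domain}
 \Capa(K,\cD_{c_2})\le\Capa(K,\cD_{c_1})\le\bigl(1+C(c_2-c_1)\bigr)^d\Capa(K,\cD_{c_2}).
\end{equation}
For the second inequality, choose $C$ with $C(\varrho-c_1)<-1$ near $K$. Replace a competitor $u$ on $\cD_{c_1}$ by $\max\{u,C(\varrho-c_1)\}$, continue it to $\cD_{c_2}$ by $C(\varrho-c_1)$, and rescale its range to $[-1,0]$.

\begin{theorem}[\cite{BN}]\label{THM:BN}
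Let $D\subset\C^d$ be strictly hyperconvex, as every domain of the type in {\rm(A-i)} is, and let $K\subset D$ be compact and not pluripolar. The Kolmogorov widths $d_j$ of the unit ball of $H^\infty(D)$ in $C(K)$ satisfy
\[
 \lim_{j\to\infty}j^{-1/d}\log(1/d_j)=2\pi\bigl(d!/\Capa(K,D)\bigr)^{1/d}.
\]
\end{theorem}

Let $R_K:\cH\to C(K)$ be the restriction operator. Let $p_j(K)$ be the infimum of the norm of $R_K$ over closed subspaces of codimension less than $j$.

\begin{corollary}\label{COR:Restriction}
For every compact $K\subset\cD$, we have $N(R_K,t)/t^d\to\kappa(K)$. If $\kappa(K)>0$, then $\log(1/p_j(K))\sim(j/\kappa(K))^{1/d}$.
\end{corollary}
\begin{proof}
The numbers $p_{j+1}(K)$ and the Kolmogorov widths of the unit ball of $\cH$ differ by a factor of at most $1+\sqrt j$, because a $j$-dimensional subspace is the range of a projection of norm at most $\sqrt j$. Moreover, $H^\infty(\cD)\hookrightarrow\cH\hookrightarrow H^\infty(\cD_c)$ for $c<0$. For non-pluripolar $K$, both claims follow from Theorem~\ref{THM:BN} and~\eqref{EQ:Cap Domain}. For pluripolar $K$, apply this case to compact neighborhoods decreasing to $K$.
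\end{proof}

Solutions of the homogeneous equation are much cheaper to approximate. We give the standard argument.

\begin{lemma}\label{LEM:Harmonic}
Let $\cL$ be elliptic with analytic coefficients in an open set $O\subset\R^d$, and let $Q\subset O$ be compact. The restriction operator from $\{w\in L^2(O):\cL w=0\}$ to $C(Q)$ has $N=O(t^{d-1})$.
\end{lemma}
\begin{proof}
By the interior analytic estimates~\cite{Morrey}, there is $r>0$ such that each $w$ extends to the polydiscs of radius $2r$ centered on $Q$, with bound $C\|w\|_{L^2(O)}$. Cover $Q$ by finitely many concentric polydiscs of radius $r$. At each center require $\partial^\beta w=0$ for $|\beta|\le k$ and $\beta_d\le1$. These are $O(k^{d-1})$ conditions. Solving the equation for $\partial_d^2w$ and inducting on $\beta_d$ shows that all derivatives of order at most $k$ vanish at the centers. The Schwarz lemma then gives $\|w\|_Q\le C2^{-k}\|w\|_{L^2(O)}$.
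\end{proof}

\section{H\"older-stable observations in an RKHS}
\label{SEC:Abstract}

Suppose that an operator $A$ controls the restriction to $K$ through an inequality with H\"older exponent $\alpha$. A direct comparison of ranks loses a factor $\alpha^d$. We show that there is no loss when the a priori norm is taken on an arbitrarily small neighborhood of $K$. The reason is that most functions are hardly larger near $K$ than on $K$.

\begin{lemma}\label{LEM:Subspace}
Let $K\subset\cD$ be compact with $\kappa:=\kappa(K)>0$, and let $0<\eta<1$. There is a complex neighborhood $U$ of $K$ with the following property. For all large $t$ there is a subspace $V_t\subset\cH$ with $\dim V_t\ge(1-\eta)\kappa t^d$ on which
\begin{equation}\label{EQ:Subspace}
 \|v\|\le e^{t}\|v\|_K,\qquad\|v\|_U\le e^{\eta t}\|v\|_K .
\end{equation}
\end{lemma}
\begin{proof}
Let $\eps>0$ be small. Choose a compact complex neighborhood $K'\subset\cD$ of $K$ with $\kappa(K')\le(1-\eps)^{-d}\kappa$, and a neighborhood $U$ of $K$ compactly contained in the interior of $K'$. The Hilbert norm $q(v):=\|v\|_{L^2(K')}$ satisfies $\|v\|_U\le Cq(v)$. Let $q_1\ge q_2\ge\cdots$ be its singular values relative to $\|\cdot\|$, and write $p_j=p_j(K)$. Since $q_j\le Cp_j(K')$, Corollary~\ref{COR:Restriction} gives
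\begin{equation}\label{EQ:pq}
 \log\frac1{p_j}\le\Bigl(1+\frac\eps4\Bigr)\Bigl(\frac j\kappa\Bigr)^{1/d}+C,\qquad
 \log\frac1{q_j}\ge\Bigl(1-\frac{5\eps}4\Bigr)\Bigl(\frac j\kappa\Bigr)^{1/d}-C .
\end{equation}
Set $n=\lfloor(1-\eps)^d\kappa t^d\rfloor$. Then $p_n\ge e^{-(1-\eps/2)t}$ for large $t$.

We select points by the greedy rule for the power function~\cite{DSW}. Given $z_1,\dots,z_{j-1}$, let $Y_j$ be the space of functions in $\cH$ that vanish at these points. Choose $z_j\in K$ and a unit vector $v_j\in Y_j$ that maximize $|v_j(z_j)|$. Then $|v_j(z_j)|\ge p_j$. Up to a scalar, $v_j$ represents evaluation at $z_j$ on $Y_j$, so $v_j\perp Y_{j+1}$. Hence $v_1,\dots,v_n$ are orthonormal. On their span $V$ consider the Hilbert norm
\[
 p(v):=\Bigl(\frac1n\sum_{j=1}^n|v(z_j)|^2\Bigr)^{1/2}\le\|v\|_K,
\]
with singular values $\tilde p_1\ge\dots\ge\tilde p_n$ relative to $\|\cdot\|$. The min-max principle and the triangular form of the matrix $(v_j(z_i))$ give
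\begin{equation}\label{EQ:Det}
 \tilde p_j\le p_j,\qquad\prod_{j\le n}\tilde p_j\ge n^{-n/2}\prod_{j\le n}p_j .
\end{equation}
Consequently $\tilde p_j<e^{-\eps t/2}p_j$ for at most $n\log n/(\eps t)=o(n)$ indices. For all other indices $\tilde p_j\ge e^{-t}$. The first inequality in~\eqref{EQ:Subspace} therefore holds on a subspace of codimension $o(n)$ in $V$.

Next let $\lambda_1,\dots,\lambda_n$ be the singular values of $q$ relative to $p$ on $V$. They are bounded below by a constant $c$, because $p\le Cq$. By~\eqref{EQ:Det} and the min-max principle,
\[
 \prod_{i\le n}\lambda_i\le n^{n/2}\prod_{j\le n}\frac{q_j}{p_j}.
\]
With~\eqref{EQ:pq}, this gives $\sum_i\log(\lambda_i/c)\le2\eps nt$ for large $t$. The terms are nonnegative, so at most $4\eps n/\eta$ of them exceed $\eta t/2$. Thus the second inequality in~\eqref{EQ:Subspace} holds, for large $t$, on a subspace of codimension at most $4\eps n/\eta$ in $V$. Let $V_t$ be the intersection of the two subspaces. It has the required dimension if $\eps$ is small enough.
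\end{proof}

\begin{proposition}\label{PROP:Transfer}
Let $K\subset\cD$ be compact, $0<\alpha\le1$ and $b\ge0$. Suppose that for every sufficiently small complex neighborhood $U$ of $K$ there are a bounded operator $A$ on $\cH$ and a constant $C$ such that
\[
 \|v\|_K\le C\|Av\|^\alpha\|v\|_U^{1-\alpha}\quad(v\in\cH),\qquad
 \liminf_{t\to\infty}\frac{N(A,t)}{t^d}\le b .
\]
Then $\kappa(K)\le b$.
\end{proposition}
\begin{proof}
Assume $\kappa(K)>0$. Fix $\eta$, and take $U$ and $V_t$ from Lemma~\ref{LEM:Subspace}; we may shrink $U$. For large $t$ and $0\ne v\in V_t$,
\[
 \|Av\|\ge c\,e^{-\eta t/\alpha}\|v\|_K>e^{-(1+2\eta/\alpha)t}\|v\| .
\]
Hence $N(A,(1+2\eta/\alpha)t)\ge(1-\eta)\kappa(K)t^d$, and so $b\ge(1-\eta)(1+2\eta/\alpha)^{-d}\kappa(K)$. Let $\eta\to0$.
\end{proof}

\section{The rank of the corrector}
\label{SEC:Elliptic}

We now apply this principle to the splitting~\eqref{EQ:Split}. Assumptions (A-i)--(A-iii) are in force throughout.

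\subsection{The boundary trace}

Let $\Lambda f:=(T_\Phi f)|_\Gamma$ be the boundary input of the reduced problem in~\cite{CDRZ}. The corrector $T_Hf$ is the $\cL$-harmonic extension $E_\cL\Lambda f$. By the maximum principle, $\|T_Hf\|_{\overline\Omega}=\|\Lambda f\|_\Gamma$. Therefore
\[
 N(T_H,t)=N(\Lambda,t).
\]
Elliptic regularity gives $\|\Lambda f\|_{\Lip}\le C\|f\|_{L^\infty(\Omega)}$, where the Lipschitz norm on $\Gamma$ includes the supremum. We will use the interpolation inequalities
\begin{equation}\label{EQ:Interp}
 \|\phi\|_{H^{1/2}(\Gamma)}^2\le C\|\phi\|_\Gamma\|\phi\|_{\Lip},\qquad
 \|\phi\|_\Gamma\le C\|\phi\|_{L^2(\Gamma)}^{2/(d+1)}\|\phi\|_{\Lip}^{(d-1)/(d+1)} .
\end{equation}
The first follows from the double-integral form of the $H^{1/2}$ norm. The second follows by averaging over surface balls and applying~\eqref{EQ:Optimize}.

Let $\psi_f:=\gamma\partial_\nu Tf\in H^{-1/2}(\Gamma)$ be the flux of the solution. The zero extension $\tilde u$ of $Tf$ satisfies $\cL\tilde u=1_\Omega f+\psi_f\,dS$. Applying $\cG$ and taking traces yields
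\begin{equation}\label{EQ:Single}
 \Lambda f=-S\psi_f,\qquad S\psi:=\cG(\psi\,dS)|_\Gamma .
\end{equation}
On a Lipschitz boundary, the single-layer operator $S:H^{-1/2}(\Gamma)\to H^{1/2}(\Gamma)$ is bounded and satisfies a G\aa rding inequality~\cite{Costabel}, so it is Fredholm. Let $\Pi f$ be the orthogonal projection of $\psi_f$ onto the finite-dimensional kernel of $S$, and put $\widetilde\Lambda:=(\Lambda,\Pi)$. Then
\begin{equation}\label{EQ:Fredholm}
 \|\psi_f\|_{H^{-1/2}}\le C\bigl(\|\Lambda f\|_{H^{1/2}}+\|\Pi f\|\bigr),\qquad
 N(\widetilde\Lambda,t)\le N(\Lambda,t)+C .
\end{equation}
Finally, let $M:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ be the Dirichlet-to-Neumann map of $\cL$, which is Hermitian. If $v$ is smooth near $\overline\Omega$, then $T\cL v=v-E_\cL(v|_\Gamma)$, and so
\begin{equation}\label{EQ:Flux}
 \psi_{\cL v}=\gamma\partial_\nu v-Mv .
\end{equation}
In particular, $\widetilde\Lambda\cL v$ depends only on the Cauchy data of $v$ on $\Gamma$.

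The corrector of $\cL v$ can vanish while $v$ is large on $\Gamma$. The next lemma excludes this for $v$ and $\ell v$ at the same time, provided $\ell$ increases across $\Gamma$.

\begin{lemma}\label{LEM:Commutator}
Let $\ell$ be an entire function that is real on $\R^d$, and let $U\Subset\cD$ be a complex neighborhood of $\Gamma$. For all $v$ holomorphic in $\cD$,
\[
 \Bigl|\int_\Gamma\gamma\,(\partial_\nu\ell)\,|v|^2\,dS\Bigr|
 \le C\bigl(\|\widetilde\Lambda\cL v\|+\|\widetilde\Lambda\cL(\ell v)\|\bigr)^{1/2}\|v\|_U^{3/2}.
\]
\end{lemma}
\begin{proof}
Write $\langle\cdot,\cdot\rangle$ for the sesquilinear pairing on $\Gamma$. Insert~\eqref{EQ:Flux} into $\langle\psi_{\cL(\ell v)},v\rangle-\overline{\langle\psi_{\cL v},\ell v\rangle}$. The two terms containing $M$ cancel, and we are left with
\[
 \int_\Gamma\gamma\bigl[(\partial_\nu\ell)|v|^2+\ell\,(\bar v\,\partial_\nu v-v\,\partial_\nu\bar v)\bigr]dS .
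\]
The second summand is purely imaginary. Hence
\begin{equation}\label{EQ:Commutator}
 \int_\Gamma\gamma\,(\partial_\nu\ell)|v|^2\,dS
 =\operatorname{Re}\bigl[\langle\psi_{\cL(\ell v)},v\rangle-\langle\psi_{\cL v},\ell v\rangle\bigr].
\end{equation}
Choose $\chi\in C_c^\infty(U\cap\R^d)$ equal to $1$ near $\Gamma$. Since $\widetilde\Lambda\cL v=\widetilde\Lambda\cL(\chi v)$, Cauchy's estimates give
\[
 \|\Lambda\cL v\|_{\Lip}+\|\Pi\cL v\|+\|v\|_{H^{1/2}(\Gamma)}\le C\|v\|_U .
\]
By~\eqref{EQ:Interp} and~\eqref{EQ:Fredholm}, $\|\psi_{\cL v}\|_{H^{-1/2}}\le C\|\widetilde\Lambda\cL v\|^{1/2}\|v\|_U^{1/2}$. The same bounds hold for $\ell v$. Substituting them into~\eqref{EQ:Commutator} proves the lemma.
\end{proof}

\subsection{Two-sided bounds by capacity}

\begin{theorem}\label{THM:Main}
Let $\Omega$ be a bounded Lipschitz domain and assume {\rm(A-i)--(A-iii)}. Then
\[
 \lim_{t\to\infty}\frac{N(T,t)}{t^d}=\kappa(\overline\Omega)>0,\qquad
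 \frac{\kappa(\Gamma)}2\le\liminf_{t\to\infty}\frac{N(T_H,t)}{t^d}
 \le\limsup_{t\to\infty}\frac{N(T_H,t)}{t^d}\le\kappa(\Gamma).
\]
If $\Gamma$ is pluripolar, then $N(T_H,t)/N(T,t)\to0$. Otherwise this ratio is bounded away from zero for large $t$.
\end{theorem}
\begin{proof}
\emph{The direct problem.} Since $\|Tf\|_{\overline\Omega}\le C\|f\|_{\overline\Omega}$, the upper bound follows from Corollary~\ref{COR:Restriction}. For the lower bound, let $U$ be a complex neighborhood of $\overline\Omega$. For $z\in\overline\Omega$ and small $r$, the cone condition provides a nonnegative $\zeta\in C_c^\infty(\Omega\cap B(z,r))$ with $\int\zeta=1$ and $\|\cL\zeta\|_{L^1}\le Cr^{-2}$. Because $\int f\zeta=\int Tf\,\cL\zeta$,
\[
 |f(z)|\le C\bigl(r^{-2}\|Tf\|_{\overline\Omega}+r\|f\|_U\bigr).
\]
Now use~\eqref{EQ:Optimize} and Proposition~\ref{PROP:Transfer} with $K=\overline\Omega$, $A=T$ and $\alpha=1/3$.

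\emph{The upper bound for the corrector.} Let $K'\subset\cD$ be a compact neighborhood of $\Gamma$ in $\R^d$. Let $\chi$ be a smooth cutoff supported in $K'$ and equal to $1$ near $\Gamma$. Then $\|\Lambda(\chi f)\|_\Gamma\le C\|f\|_{K'}$. The remaining source $g=1_\Omega(1-\chi)f$ is supported in a fixed compact set $Q\subset\Omega$. Choose an open set $O$ with $Q\subset O\Subset\Omega$. For $x\in\Gamma$, the functions $\Phi^\cL(x,\cdot)$ solve $\cL w=0$ in $O$ and are uniformly bounded there. By Lemma~\ref{LEM:Harmonic}, they all lie within $Ce^{-t}$ of one subspace of $C(Q)$ of dimension $O(t^{d-1})$. If $g$ annihilates this subspace, then $\|\Lambda g\|_\Gamma\le Ce^{-t}\|f\|$. Thus
\[
 N(\Lambda,t)\le N(R_{K'},t+C)+O(t^{d-1}).
\]
Apply Corollary~\ref{COR:Restriction} and let $K'$ decrease to $\Gamma$.

\emph{The lower bound for the corrector.} We first choose $\ell$. Since $\Gamma$ is Lipschitz, there are $c_0>0$ and a grid of small cubes with the following property. Each cube meeting $\Gamma$ has a unit vector $e$ such that $e\cdot\nu\ge2c_0$ almost everywhere on the part of $\Gamma$ in that cube. Let $Z_\rho$ be the set of points of $\Gamma$ at distance at most $\rho$ from the grid hyperplanes. As $\rho\to0$, these compact sets decrease to a pluripolar set. The set $\Gamma\setminus Z_\rho$ lies in finitely many pairwise disjoint closed cubes, obtained by shrinking those of the grid. By polynomial approximation in $C^1$, there is a real polynomial $\ell$ whose gradient is within $c_0$ of the corresponding vector $e$ on each of them. Hence
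\begin{equation}\label{EQ:Transversal}
 \partial_\nu\ell\ge c_0\quad\text{almost everywhere on }\Gamma\setminus Z_\rho .
\end{equation}

Take $c>0$ so small that the coefficients are holomorphic in $\cD_c$. Let $\cH'$ and $\kappa'$ be the Bergman space and the normalized capacity of $\cD_c$. The maps $v\mapsto\cL v$ and $v\mapsto\cL(\ell v)$ are bounded from $\cH'$ to $\cH$. Define on $\cH'$
\[
 Av:=\bigl(\widetilde\Lambda\cL v,\ \widetilde\Lambda\cL(\ell v),\ v|_{Z_\rho}\bigr).
\]
By~\eqref{EQ:Fredholm} and Corollary~\ref{COR:Restriction},
\[
 N(A,t)\le2N(\Lambda,t+C)+\bigl(\kappa'(Z_\rho)+o(1)\bigr)t^d .
\]
For any complex neighborhood $U\Subset\cD$ of $\Gamma$, Lemma~\ref{LEM:Commutator} and~\eqref{EQ:Transversal} give
\[
 \|v\|_{L^2(\Gamma)}^2\le C\Bigl|\int_\Gamma\gamma(\partial_\nu\ell)|v|^2dS\Bigr|+C\|v\|_{Z_\rho}^2
 \le C\|Av\|^{1/2}\|v\|_U^{3/2}.
\]
With~\eqref{EQ:Interp}, this becomes $\|v\|_\Gamma\le C\|Av\|^\alpha\|v\|_U^{1-\alpha}$ for $\alpha=1/(2d+2)$. Proposition~\ref{PROP:Transfer}, applied in $\cD_c$, yields
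\[
 \kappa'(\Gamma)\le2\liminf_{t\to\infty}\frac{N(\Lambda,t)}{t^d}+\kappa'(Z_\rho).
\]
Let $\rho\to0$, and then let $c\to0$ using~\eqref{EQ:Cap Domain}.
\end{proof}

For example, Eroshkin~\cite[Theorem~1.1]{Er} proved that an $m$-dimensional totally real submanifold of $\C^d$ of Gevrey class $\theta$ is pluripolar if $m\theta<d$. The decomposition therefore gains an unbounded factor on boundaries of Gevrey class $\theta<d/(d-1)$.

\subsection{Domains with corners}

Call $\Gamma$ \emph{piecewise analytic} if it is covered by finitely many sets $\Psi_i([0,1]^{d-1})$, where each map $\Psi_i$ is real-analytic near the closed cube. This includes analytic boundaries, polyhedra, and curvilinear polygons whose closed edges are analytic.

\begin{theorem}\label{THM:Corners}
Under the assumptions of Theorem~\ref{THM:Main}, $N(T_H,t)\ge ct^{d-1}$ for large $t$. If $\Gamma$ is piecewise analytic, then also $N(T_H,t)\le Ct^{d-1}$ for large $t$.
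\end{theorem}
\begin{proof}
For the lower bound take $\ell=e^{ax_d}$, with $a>0$ so large that $a\gamma+\partial_d\gamma>0$ on $\overline\Omega$. Let $v$ be a polynomial of degree at most $k$ in $x_1,\dots,x_{d-1}$. The divergence theorem gives
\[
 \int_\Gamma\gamma(\partial_\nu\ell)|v|^2dS=\int_\Omega a(a\gamma+\partial_d\gamma)\,\ell\,|v|^2dx\ge c\|v\|_{L^2(\Omega)}^2 .
\]
Since $\Omega$ contains a cube, $|v|\le C^{k+1}\|v\|_{L^2(\Omega)}$ on any fixed bounded subset of $\C^d$. Suppose that $2N(\widetilde\Lambda,t)<\binom{k+d-1}{d-1}$. Then for some such $v\ne0$, both $f=\cL v$ and $f=\cL(\ell v)$ satisfy $\|\widetilde\Lambda f\|\le e^{-t}\|f\|$. Lemma~\ref{LEM:Commutator} gives $1\le C^{k+1}e^{-t/2}$. This is false for $k=\lfloor ct\rfloor$ with $c$ small and $t$ large. The lower bound now follows from~\eqref{EQ:Fredholm}.

For the upper bound, choose a real neighborhood $O\Subset\cD$ of $\overline\Omega$ so thin that the analytically continued operator $\cL$ is coercive on $H_0^1(O)$. Let $v\in H_0^1(O)$ solve $\cL v=f$. By the interior analytic estimates, $v$ and $\nabla v$ extend to a fixed complex neighborhood $U$ of $\overline\Omega$, with bound $C\|f\|$.

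Subdivide the parameter cubes into cubes of a small half-side $r$, and keep those whose images meet $\Gamma$. For small $r$, the map $\Psi_i$ sends the concentric polydisc of radius $2r$ into $U$. Require $v\circ\Psi_i$ and $(\nabla v)\circ\Psi_i$ to vanish to order $k$ at each center. These are $O(k^{d-1})$ linear conditions on $f$. By the Schwarz lemma they imply
\[
 \|v\|_\Gamma+\|\nabla v\|_\Gamma\le C2^{-k}\|f\| .
\]
Then~\eqref{EQ:Single} and~\eqref{EQ:Flux} give $\|\Lambda f\|_{L^2(\Gamma)}\le C2^{-k}\|f\|$. By~\eqref{EQ:Interp}, $\|\Lambda f\|_\Gamma\le C2^{-2k/(d+1)}\|f\|$. Take $k$ proportional to $t$.
\end{proof}

On a polygon, the best error at rank $n$ is thus exponentially small in $n$, although the correctors are generally singular at the corners. Explicit rational approximations of corner singularities converge root-exponentially~\cite{GT}. The faster rate here uses spaces adapted to the operator, the domain and the source class.

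\subsection{Consequences for the learning scheme}

\begin{remark}
Kernel interpolation at boundary nodes realizes the upper bounds. Let $\widehat\Lambda$ have rank $n=N(\Lambda,t)$ and error $e^{-t}$. Choose $z_1,\dots,z_n\in\Gamma$ to maximize the modulus of the interpolation determinant of its range. The cardinal functions are then bounded by $1$. If $\|f\|\le1$ and $\Lambda f$ vanishes at the nodes, it follows that $\|\Lambda f\|_\Gamma\le(n+1)e^{-t}$. This bounds the power function of the RKHS $\Lambda(\cH)$ with its minimum-source norm. Interpolating in that space and applying $E_\cL$ therefore has error at most $(n+1)e^{-t}$. It requires $E_\cL$ only on $n$ kernel sections, that is, $n$ chosen noiseless training pairs.
\end{remark}

For variable coefficients, the computable scheme of~\cite{CDRZ} subtracts $T_{P_0}f:=\Phi*(1_\Omega f/\gamma)$, where $\Phi$ is the Laplace fundamental solution.

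\begin{corollary}\label{COR:Parametrix}
Suppose also that $\gamma$ has no zero in $\overline\cD$. Then Theorems~\ref{THM:Main} and~\ref{THM:Corners} hold with $T_H$ replaced by the harmonic part $f\mapsto E_\cL[(T_{P_0}f)|_\Gamma]$. Their lower bounds hold for the full corrector $T_{P_0}-T$.
\end{corollary}
\begin{proof}
Division by $\gamma$ is an isomorphism of $\cH$, and $(T_{P_0}f)|_\Gamma$ is the trace operator $\Lambda$ of the Laplacian applied to $f/\gamma$. The extension $E_\cL$ preserves the uniform norm. The full corrector has the same boundary values as its harmonic part.
\end{proof}

Table~\ref{TAB:Ranks} collects the results.

\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
\textbf{Boundary} & \textbf{Direct} & \textbf{Decomposed}\\
\hline
Piecewise analytic & $\kappa(\overline\Omega)t^d$ & $\asymp t^{d-1}$\\
Pluripolar & $\kappa(\overline\Omega)t^d$ & $o(t^d)$, and at least $ct^{d-1}$\\
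Not pluripolar & $\kappa(\overline\Omega)t^d$ & between $\frac12\kappa(\Gamma)t^d$ and $\kappa(\Gamma)t^d$\\
\hline
\end{tabular}
\caption{Leading-order rank at accuracy $e^{-t}$ on Lipschitz domains, under (A-i)--(A-iii).}
\label{TAB:Ranks}
\end{table}

\section{Domains on which the gain is lost}
\label{SEC:Examples}

In this section $\cL=-\Delta$ and $\Phi^\cL=\Phi$. We need a version of the Diederich--Forn\ae ss example~\cite{DF} in which the curve is real and the non-pluripolar part has gaps of controlled size. It is proved in Appendix~\ref{SEC:Cantor}.

\begin{lemma}\label{LEM:Cantor}
There are a real function $g\in C^\infty(\R)$, bounded together with each of its derivatives, and a compact set $\Sigma_0\subset[-2,2]$ such that
\begin{itemize}
\item[(i)] $K_*:=\{(s,g(s)):s\in\Sigma_0\}$ is not pluripolar in $\C^2$;
\item[(ii)] every interval of length $r\le1$ contains an open interval of length $r^2/34$ that misses $\Sigma_0$.
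\end{itemize}
\end{lemma}

Parts (ii) and (iii) of the next theorem use a quantitative form of the principle that a nonradiating source must vanish at corners and edges~\cite{BPS,Blasten}. It lets us control the source with a single corrector, which removes the factor $\frac12$.

\begin{theorem}\label{THM:Examples}
Let $d\ge2$ and $\cL=-\Delta$.
\begin{itemize}
\item[(i)] There are uniformly convex $C^\infty$ domains, arbitrarily close to the unit ball in the $C^\infty$ topology, on which $N(T_H,t)\asymp N(T,t)\asymp t^d$ for every $\cD$ satisfying {\rm(A-i)}.
\item[(ii)] There is a bounded convex domain $\Omega_0$ on which $N(T_H,t)/t^d\to\kappa(\partial\Omega_0)>0$ for every $\cD$ satisfying {\rm(A-i)}.
\item[(iii)] For every such $\cD\supset\overline{\Omega_0}$ and every $\eta>0$, there is a Lipschitz domain $\Omega\subset\Omega_0$ on which
\[
 \liminf_{t\to\infty}\frac{N(T_H,t)}{N(T,t)}\ge1-\eta .
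\]
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The smooth example.} Take $\Omega=\{x:|x|^2<1+\eps g(3x_1)\}$. For small $\eps>0$ this domain is smooth and uniformly convex, and it tends to the unit ball in $C^\infty$ as $\eps\to0$. The polynomial map
\[
 x\mapsto\bigl(3x_1,\ (x_1^2+\dots+x_d^2-1)/\eps,\ x_2,\dots,x_{d-1}\bigr)
\]
is locally biholomorphic where $x_d\ne0$. The image of $\Gamma\cap\{x_d>0\}$ contains the non-pluripolar set $K_*\times[-c,c]^{d-2}$. So $\Gamma$ is not pluripolar, and Theorem~\ref{THM:Main} proves (i).

\emph{A convex domain with many edges.} Let $F(s)=s^2+\eps g(s)$, with $\eps>0$ so small that $F''\ge1$ and $F<10$ on $[-3,3]$. Take a Whitney partition of $[-3,3]\setminus\Sigma_0$, that is, a partition into intervals whose lengths are comparable to their distances from $\Sigma_0$. Let $\phi$ agree with $F$ on $\Sigma_0$ and at the partition points, and let it be affine on each interval. Then $\phi$ is convex and Lipschitz. Put
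\begin{align*}
 \Omega_0&:=\{(s,y):|s|<3,\ \phi(s)<y<20\}\times(0,1)^{d-2},\\
 \Sigma&:=\{(s,F(s)):s\in\Sigma_0\}\times[0,1]^{d-2}.
\end{align*}
The set $\Sigma$ is not pluripolar, because $(s,y)\mapsto(s,s^2+\eps y)$ is an automorphism of $\C^2$. The rest of $\partial\Omega_0$ lies in countably many hyperplanes. Thus $\kappa(\partial\Omega_0)=\kappa(\Sigma)>0$.

Fix $x_0\in\Omega_0$. For $0<\delta<1$, let $\Omega_\delta$ be the Lipschitz shell obtained by removing from $\Omega_0$ its closed dilate of ratio $1-\delta$ about $x_0$. We claim that for $\Omega=\Omega_\delta$ and $0\le\delta<1$,
\begin{equation}\label{EQ:Claim}
 \liminf_{t\to\infty}N(T_H,t)/t^d\ge\kappa(\Sigma).
\end{equation}
For $\delta=0$, this and Theorem~\ref{THM:Main} give (ii). As $\delta\downarrow0$, the sets $\overline{\Omega_\delta}$ decrease to $\partial\Omega_0$, so $\kappa(\overline{\Omega_\delta})\to\kappa(\Sigma)$. Hence the claim also gives (iii).

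\emph{Localization.} Let $U\Subset\cD$ be a complex neighborhood of $\Sigma$. Choose a compact real neighborhood $Q$ of $\Sigma$ and a cutoff $\chi\in C_c^\infty(U\cap\R^d)$ equal to $1$ near $Q$. Define
\[
 Af:=\Bigl(\Lambda f,\ \int_\Omega f,\ \Phi*\bigl(1_\Omega(1-\chi)f\bigr)\big|_Q\Bigr).
\]
The third component is harmonic near $Q$. By Lemma~\ref{LEM:Harmonic}, $N(A,t)\le N(\Lambda,t)+O(t^{d-1})$. The function $\Phi*(1_\Omega f)-\Phi(\cdot-x_0)\int_\Omega f$ is harmonic outside $\overline{\Omega_0}$ and tends to zero at infinity. The maximum principle therefore shows that $w:=\Phi*(1_\Omega\chi f)$ satisfies
\begin{equation}\label{EQ:Exterior}
 |w|\le C\|Af\|\quad\text{on }Q\setminus\Omega_0 .
\end{equation}

\emph{The estimate at an edge.} Let $z\in\Sigma$ and let $r$ be small. By Lemma~\ref{LEM:Cantor}(ii), within distance $Cr$ of the first coordinate of $z$ there is a partition point whose two adjacent intervals have length at least $cr^2$. Since $F''\ge1$, the slope of $\phi$ jumps there by at least $cr^2$. So there is $z'\in\partial\Omega_0$ with $|z'-z|\le Cr$ such that, in $B(z',cr^2)$, the domain $\Omega$ coincides with a wedge
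\[
 W=z'+\{ae_1+be_2:a,b>0\}\times\R^{d-2}\supset\Omega_0 .
\]
Here $e_1,e_2\in\R^2$ are unit vectors whose angle $\vartheta$ satisfies $\sin\vartheta\ge cr^2$.

Let $\mathbf n\in\R^2$ be the outward unit bisector of the wedge, and put $y=z'+\tau\mathbf n$ with $\tau=r^8$. Then $|x-y|^2\ge|x-z'|^2+\tau^2$ for $x\in W$. The operator $D=\partial_{\mathbf n}\partial_{e_1}\partial_{e_2}$ satisfies $|D\Phi(x)|\le C|x|^{-d-1}$. Integrating $D\Phi$ over $\R^{d-2}$ gives the same derivative of the planar fundamental solution $\Phi_2$. Integrating next in $a$ and $b$, we find
\[
 \int_WD\Phi(y-x)\,dx=\sin\vartheta\;\partial_{\mathbf n}\Phi_2(\tau\mathbf n)=-\frac{\sin\vartheta}{2\pi\tau}.
\]
The difference $1_\Omega\chi f-f(z')1_W$ vanishes outside $W$ and is bounded by
\[
 C\|f\|_U\min\{1,|x-z'|/r^2\}\le C\|f\|_U\,r^{-1}|x-z'|^{1/2}.
\]
Its integral against $D\Phi(y-\cdot)$ is therefore at most $Cr^{-1}\tau^{-1/2}\|f\|_U$. On the other hand, $w$ is harmonic in $B(y,\tau)\subset Q\setminus\Omega_0$, so~\eqref{EQ:Exterior} gives $|Dw(y)|\le C\tau^{-3}\|Af\|$. Combining these three estimates,
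\[
 r^2\tau^{-1}|f(z')|\le C\bigl(\tau^{-3}\|Af\|+r^{-1}\tau^{-1/2}\|f\|_U\bigr).
\]
Since $\tau=r^8$ and $|f(z)-f(z')|\le Cr\|f\|_U$, we obtain
\[
 \|f\|_\Sigma\le C\bigl(r^{-18}\|Af\|+r\|f\|_U\bigr).
\]
Now~\eqref{EQ:Optimize} and Proposition~\ref{PROP:Transfer}, with $K=\Sigma$ and $\alpha=1/19$, prove~\eqref{EQ:Claim}.
\end{proof}

Part (i) uses only the geometry of $\Gamma$. It therefore holds for all coefficients and fundamental solutions satisfying (A-ii) and (A-iii).

\section{Conclusion}
\label{SEC:Concl}

Under (A-i)--(A-iii), the fraction of the rank that remains after kernel decomposition is asymptotically $\kappa(\partial\Omega)/\kappa(\overline\Omega)$, up to a factor of two. It tends to zero exactly for pluripolar boundaries. Piecewise analytic domains enjoy the full reduction from $t^d$ to $t^{d-1}$, whereas an arbitrarily small smooth perturbation of a ball can restore the order $t^d$.

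Two questions remain. The first is whether $N(T_H,t)\sim\kappa(\partial\Omega)t^d$ for every non-pluripolar Lipschitz boundary. Theorem~\ref{THM:Examples}(ii) shows that the upper constant cannot be lowered, but its proof uses edges and does not apply to smooth domains. The second concerns finite accuracy and noise. Our results are asymptotic statements about approximation on a fixed domain. They do not locate the accuracy at which a nearly round domain departs from the rate of the ball, and they do not bound estimation errors.

\appendix

\section{A non-pluripolar Cantor set on a smooth graph}
\label{SEC:Cantor}

We prove Lemma~\ref{LEM:Cantor}. The set $K_*$ will be the filled Julia set of a sequence of quadratic maps, and $g$ will come from the graph transform of invariant manifold theory.

Let $P(s)=16(s^2-1)$. Choose a real $\widetilde P\in C_c^\infty(\R)$ equal to $P$ on $[-2,2]$. Set $L=\|\widetilde P'\|_\R\ge64$ and $\delta_j=1/(4Lj)$. Starting from $(y_0,y_1)\in\C^2$, define $y_2,y_3,\dots$ by
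\begin{equation}\label{EQ:Recurrence}
 y_j=P(y_{j-1})+\delta_jy_{j+1},\qquad j\ge1 .
\end{equation}
Let $K_j$ be the set of starting points for which $|y_j|\le2$ and $|y_{j+1}|\le2$. On $K_j$, $j\ge1$, we have
\begin{equation}\label{EQ:Backward}
 y_{j-1}^2=1+\frac{y_j-\delta_jy_{j+1}}{16},\qquad\text{so}\qquad|y_{j-1}^2-1|\le\frac14 .
\end{equation}
Hence the sets $K_j$ are compact and decreasing. Put $K_*:=\bigcap_jK_j$.

\paragraph{The set is not pluripolar.}
For a compact set $E$, let $V_E$ be its Siciak extremal function, the supremum of $(\deg p)^{-1}\log^+|p|$ over nonconstant polynomials with $\|p\|_E\le1$. We use two facts from~\cite[Chapter~5]{Kl}. First, $E$ is not pluripolar if $V_E$ is locally bounded. Second, if $\Theta$ is a polynomial map of degree $m$ whose top homogeneous part vanishes only at the origin, then $V_{\Theta^{-1}(E)}=m^{-1}V_E\circ\Theta$.

The map $\Theta_j:(y_{2j},y_{2j+1})\mapsto(y_{2j+2},y_{2j+3})$ is quadratic, with top homogeneous part
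\[
 (a,b)\mapsto-16\Bigl(\frac{a^2}{\delta_{2j+1}},\ \frac{a^2}{\delta_{2j+1}\delta_{2j+2}}+\frac{b^2}{\delta_{2j+2}}\Bigr).
\]
This vanishes only at the origin. In the maximum norm, $2+|\Theta_j(z)|\le C(j+1)^2(2+|z|)^2$. Therefore
\[
 V_{K_{2J}}(z)=2^{-J}\log^+\frac{|\Theta_{J-1}\circ\dots\circ\Theta_0(z)|}2
 \le\log(2+|z|)+\sum_{j\ge0}\frac{\log(C(j+1)^2)}{2^{j+1}} .
\]
For each polynomial, $\|p\|_{K_{2J}}\to\|p\|_{K_*}$. So the same bound holds for $V_{K_*}$, and $K_*$ is not pluripolar.

\paragraph{The set is real and has gaps.}
Along an orbit from $K_*$, equation~\eqref{EQ:Backward} expresses $y_{j-1}$ as a principal square root times the sign of $\operatorname{Re}y_{j-1}$. On the disc $|\zeta-1|\le\frac14$, the principal square root has Lipschitz constant $1/\sqrt3$. Consider two orbits whose signs agree at the indices $0,\dots,J-1$. Their distances $\Delta_j=|y_j-y_j'|\le4$ satisfy
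\[
 \Delta_{j-1}\le(\Delta_j+\Delta_{j+1})/27,\qquad1\le j\le J .
\]
Since $5/27<1/4$, downward induction gives $\Delta_j\le4^{1+j-J}$ for $j\le J+1$. An orbit and its complex conjugate have the same signs at all indices, so they coincide. Thus $K_*\subset\R^2$.

Let $\Sigma_0$ be the projection of $K_*$ to the first coordinate. The same estimate covers $\Sigma_0$ by $2^J$ closed intervals of length $4^{1-J}$. Given $r\le1$, choose $J$ with $8/r\le2^J<16/r$. Removing these intervals from an interval of length $r$ leaves a set of measure at least $r/2$ with at most $17/r$ components. This proves part (ii).

\paragraph{The set lies on a smooth graph.}
Fix $J$ and put $g_J=0$. For $j=J,\dots,1$, define
\[
 g_{j-1}:=(\mathrm{id}-\delta_jg_j)^{-1}\circ\widetilde P,\qquad\text{that is,}\qquad
 g_{j-1}=\widetilde P+\delta_j\,g_j\circ g_{j-1}.
\]
Inductively $\|g_j'\|_\R\le2L$, so $\delta_j\|g_j'\|_\R\le\frac12$. Each inverse therefore exists, is smooth, and has Lipschitz constant at most $2$. Also $\|g_j\|_\R\le2\|\widetilde P\|_\R$.

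Let $k\ge2$, and suppose that the derivatives of order less than $k$ are bounded uniformly in $j$ and $J$. Differentiating the second equation $k$ times gives
\[
 \|g_{j-1}^{(k)}\|_\R\le C_k+2(2L)^k\delta_j\|g_j^{(k)}\|_\R .
\]
The coefficient $2(2L)^k\delta_j$ is at most $\frac12$ for all but finitely many $j$. So the derivatives of order $k$ are uniformly bounded as well. As $J\to\infty$, a subsequence of the functions $g_0$ converges locally in $C^\infty$ to a function $g$ that is bounded together with each of its derivatives.

For an orbit from $K_*$, put $\xi_j=y_{j+1}-g_j(y_j)$. By~\eqref{EQ:Recurrence},
\[
 (\mathrm{id}-\delta_jg_j)(y_j)=\widetilde P(y_{j-1})+\delta_j\xi_j,
\]
and hence $|\xi_{j-1}|\le2\delta_j|\xi_j|$. Since $|\xi_J|\le2$, we have $\xi_0\to0$ as $J\to\infty$. Thus $y_1=g(y_0)$ on $K_*$, which proves part (i). \qed

\end{document}
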